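\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}

\title{The exact limit of acceleration in factored gradient descent\\ for matrix sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much momentum can speed up gradient descent on the factor $U$ of $X=UU^\top$ in matrix sensing, near the solution and uniformly in the rank.
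Let $\kappa$ be the condition number given by the restricted isometry property, and $\tau$ that of the target matrix.
$i)$ For methods that move in the span of their gradients, with any memory and any adaptive coefficients, the best worst-case error reduction in $J$ iterations is exactly $1/T_J\big(\tfrac{2\kappa\tau+1}{2\kappa\tau-1}\big)$, where $T_J$ is the Chebyshev polynomial.
$ii)$ The lower bound holds from the spectral initializer. On a second family of instances it also holds with weight decay and trace normalization.
$iii)$ For the dependence on $\tau$ alone, rank $2J+1$ suffices, even with exact isometry, and the bound extends to Adam, Shampoo and Muon.
$iv)$ These bounds cannot be read off the Hessian: we give instances on which a span method uses the cubic gradient to beat the linearized bound exponentially.
\end{abstract}

In convex optimization, the value of momentum \cite{polyak,nesterov} is known exactly. It replaces the condition number by its square root, and no first-order method does better \cite{nemirovsky,nesterov}.
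For factored matrix problems, the second half of this statement has been missing.

Ajayi et al.\ \cite{ajayi} added Nesterov's momentum to factored gradient descent for matrix sensing.
They proved local linear convergence, up to an additive error, with a contraction factor $1-\Theta(1/(\kappa\tau))$.
This is the same order as without momentum, and they asked whether the dependence on the two condition numbers can be improved.
Several accelerated guarantees are now available in related settings \cite{lilin,zhou,kim,xu}. We ask where such improvements must stop.

The convex lower bounds do not settle this. The factored objective is a quartic of a special form, so the hard quadratics are not instances of it.
Nor is it enough to linearize at the solution. A method with free coefficients can cancel the linear parts of its gradients and magnify what remains.
On some instances this gives convergence in $O(\log\tau+\log\log(1/\epsilon))$ steps, however close to the solution the method starts (Section~\ref{sec:newton}).
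A lower bound has to rule this out.

We prove the following.
\begin{itemize}[leftmargin=0.5cm]
\item The local minimax rate of span methods is the Chebyshev rate for the condition number $2\kappa\tau$, with the exact constant and for every number of iterations (Theorem~\ref{thm:main}).
Thus $\Theta(\sqrt{\kappa\tau}\log(1/\epsilon))$ iterations are necessary and sufficient for relative accuracy $\epsilon$.
This covers every choice of step sizes and momentum parameters in \cite{ajayi}, on instances that satisfy the assumptions made there.
\item A much larger class, which includes entrywise and matrix preconditioners built from gradients, needs $\Omega(\min\{r,\sqrt\tau\log(1/\epsilon)\})$ iterations at rank $r$ (Theorem~\ref{thm:chain}).
With exact isometry, one step of scaled gradient descent \cite{tong} solves the same instance.
\end{itemize}
Both bounds concern classes of methods and worst-case sensing maps. They do not apply to all algorithms, and we claim nothing about Gaussian measurements.
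The instances for the exact constant have rank exponential in $J$. Some growth of the rank is unavoidable (Remark~\ref{rem:rank}).

\section{Setup}
Let $X^\star=U^\star U^{\star\top}$ have rank $r$, with $U^\star\in\R^{n\times r}$.
We observe $y=\cA(X^\star)$, where $\cA$ is a linear map from the symmetric $n\times n$ matrices to $\R^m$. The factored problem and its gradient are
\[
\min_{U\in\R^{n\times r}}\ \tfrac14\|\cA(UU^\top)-y\|_2^2,
\qquad
G(U)=\cH(UU^\top-X^\star)\,U,\quad \cH:=\cA^\dagger\cA ,
\]
where $\cA^\dagger$ is the adjoint of $\cA$.

\begin{definition}[Restricted isometry property (RIP) \cite{recht}]
The map $\cA$ has the $\delta$-RIP if
$(1-\delta)\|X\|_F^2\le\|\cA(X)\|_2^2\le(1+\delta)\|X\|_F^2$
for every symmetric $X$ of rank at most $2r$.
\end{definition}

We write $\kappa=\frac{1+\delta}{1-\delta}$ and $\tau(X^\star)=\sigma_1(X^\star)/\sigma_r(X^\star)$.
Any self-adjoint $\cH$ with spectrum in $[1-\delta,1+\delta]$ comes from a map with the $\delta$-RIP: let $\cA(X)$ list the coordinates of $\cH^{1/2}(X)$ in an orthonormal basis.
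We specify our instances through $\cH$.

\section{Gradient Methods on the Factor and Main Results}

\noindent\textbf{Preliminaries.}
Error is measured by $\dist(U,U^\star)=\min_{R^\top R=I}\|U-U^\star R\|_F$.
Let $\cI(\delta,\tau,\rho)$ be the set of instances $(\cA,X^\star,U_0)$, of any size and rank, such that
\[
\cA\text{ has the $\delta$-RIP},\qquad \tau(X^\star)\le\tau,\qquad 0<\dist(U_0,U^\star)\le\rho\,\sigma_r(X^\star)^{1/2}.
\]
The theorem of \cite{ajayi} concerns $\delta\le1/10$, $\tau\le50$ and $\rho=10^{-3}(\kappa\tau)^{-1/2}$.
We call $U_0$ \emph{spectral} if $U_0U_0^\top$ is the projection of $\cA^\dagger(y)/(1+\delta)$ onto the positive semidefinite cone. This is the initializer of \cite[Lemma 1]{ajayi}.

\medskip
\noindent\textbf{The algorithms.}
The Accelerated Procrustes Flow of \cite{ajayi} starts from $Z_0=U_0$ and iterates
\begin{equation}\label{eq:apf}
U_{k+1}=Z_k-\eta_kG(Z_k),\qquad Z_{k+1}=U_{k+1}+\mu_k(U_{k+1}-U_k),
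\end{equation}
with constant $\eta_k$ and $\mu_k$. We allow much more.

\begin{definition}[Span methods]
Given a subspace $\cS_0$, put
\[
\cS_{k+1}=\cS_k+\operatorname{span}\{G(Z):Z\in U_0+\cS_k\}.
\]
A \emph{span method} has $U_k\in U_0+\cS_k$ for all $k$, with $\cS_0=\{0\}$.
A \emph{rescaling span method} satisfies the same condition with $\cS_0=\R U_0$.
\end{definition}

The coefficients may be unbounded, random, or chosen with knowledge of $X^\star$, and an iteration may evaluate any number of gradients in parallel.
Span methods include \eqref{eq:apf} with arbitrary $\eta_k,\mu_k$, the heavy-ball method, restarts, conjugate gradients, and BFGS from a scalar initial matrix.
Hessian-vector products along $\cS_k$ are also allowed, being limits of gradient differences.
Rescaling adds weight decay and the projection onto $\{\operatorname{Tr}(UU^\top)\le1\}$ used in quantum state tomography \cite{kyrillidis}.

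\begin{definition}[Support-respecting methods]
A \emph{box} is the space of matrices supported on a given set of rows and a given set of columns.
Let $\cW_0=\{0\}$, and let $\cW_{k+1}$ be the smallest box that contains $\cW_k$ and $G(U_0+\cW_k)$.
A method is \emph{support-respecting} if $U_k\in U_0+\cW_k$ for all $k$.
\end{definition}

This is a matrix form of the zero-respecting condition of \cite{carmon}. It holds for all span methods.
It also holds, without weight decay, for Adam \cite{adam}, Shampoo \cite{shampoo} and Muon \cite{muon}, whose updates vanish on every row and column on which all past gradients vanish.
For Muon we take the polar factor from the compact SVD or from Newton--Schulz steps.

\medskip
\noindent\textbf{Main theorems.}
With $T_J$ the Chebyshev polynomial of degree $J$, define
\[
q=\frac{\sqrt{2\kappa\tau}-1}{\sqrt{2\kappa\tau}+1},
\qquad
\Theta_J=T_J\Big(\frac{2\kappa\tau+1}{2\kappa\tau-1}\Big)^{-1}=\frac{2q^J}{1+q^{2J}} .
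\]

\begin{theorem}[Exact rate of span methods]\label{thm:main}
Let $\delta,\rho,\varepsilon\in(0,1)$, $\tau>2$ and $J\ge1$.
\begin{enumerate}[label=(\alph*)]
\item There is an instance in $\cI(\delta,\tau,\rho)$, with spectral $U_0$, on which every span method satisfies
\begin{equation}\label{eq:lower}
\dist(U_J,U^\star)\ge(1-\varepsilon)\,\Theta_J\,\dist(U_0,U^\star).
\end{equation}
\item There is an instance in $\cI(\delta,\tau,\rho)$ on which every rescaling span method satisfies \eqref{eq:lower}.
\item There are $\rho_0=\rho_0(\delta,\tau,J,\varepsilon)>0$ and a span method, using one gradient per iteration, such that on every instance in $\cI(\delta,\tau,\rho_0)$,
\[
\dist(U_J,U^\star)\le(1+\varepsilon)\,\Theta_J\,\dist(U_0,U^\star).
\]
\end{enumerate}
The instances in (a) and (b) have $n\le2r$ and $r\le C^J$, where $C=C(\delta,\tau,\rho,\varepsilon)$.
\end{theorem}

Hence, with or without rescaling,
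\[
\lim_{\rho\to0}\ \inf_{\text{span methods}}\ \sup_{\cI(\delta,\tau,\rho)}\frac{\dist(U_J,U^\star)}{\dist(U_0,U^\star)}=\Theta_J .
\]
Since $\Theta_J\ge q^J$, any guarantee $\dist(U_J,U^\star)\le\alpha c^J\dist(U_0,U^\star)$ that holds on all of $\cI(\delta,\tau,\rho)$ must have $c\ge q$, whatever $\alpha$ and $\rho$ are.
At $\delta=1/10$ and $\tau=50$ this limit is $q\approx0.834$, while the factor in \cite{ajayi} exceeds $0.996$.

The proof of (a) and (b) takes a direct sum of copies of one small problem, each started at its own distance $t$ from the solution.
A span method applies the same coefficients to all copies, so its output is a single polynomial in $t$.
Most copies have a tiny $t$, and together they carry almost all of the initial error.
The others, which we call \emph{witnesses}, have larger values of $t$.
To be accurate the method must keep the witnesses bounded. Markov's inequality then bounds the second derivative of the polynomial, so the method is almost linear on the copies that carry the error.

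Our second construction has small rank and covers more methods.

\begin{theorem}[Rank linear in the number of iterations]\label{thm:chain}
Let $\delta\in[0,1)$, $\tau>1$, $\rho>0$ and $J\ge1$.
There is an instance in $\cI(\delta,\tau,\rho)$, with $r=2J+1$ and $n=r+1$, on which every support-respecting method satisfies
\[
\dist(U_k,U^\star)\ge\frac12\Big(\frac{\sqrt\tau-1}{\sqrt\tau+1}\Big)^{k}\dist(U_0,U^\star)\qquad\text{for all }k\le J .
\]
If $\delta>0$, then $U_0$ is spectral.
\end{theorem}

Relative accuracy $\epsilon$ therefore takes at least
$\min\big\{\frac{r-1}2,\ \frac{\sqrt\tau-1}{2}\log\frac1{2\epsilon}\big\}$ iterations.
For $\delta\le1/10$, the second term has the same order as the complexity in Theorem~\ref{thm:main}.

\begin{remark}[Few measurements]
For $\delta>0$, both lower bounds persist in any dimension $n'\ge n$ with $m=O_\delta(n'r)$ measurements.
Pad $U^\star$ and $U_0$ with zero rows.
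Measure the leading $n\times n$ block by $\cA$ and the off-diagonal blocks isometrically.
Measure the trailing block by a $\delta$-RIP map with $O_\delta(n'r)$ measurements, which exists by \cite{candes}.
Submatrices do not have larger rank, so the $\delta$-RIP holds, and all gradients stay in the first $n$ rows.
\end{remark}

\begin{remark}[The rank must grow]\label{rem:rank}
Let $\sigma_i=\sigma_i(X^\star)$. For $\delta=0$, the nonzero eigenvalues of the Hessian at $U^\star$ are those of $Y\mapsto X^\star Y+YX^\star$, so they have the form $\sigma_i$ or $\sigma_i+\sigma_j$.
Using their reciprocals as step sizes removes the first-order error in $r(r+3)/2$ steps. So for $\delta=0$, Theorem~\ref{thm:chain} requires $r=\Omega(\sqrt J)$.
For $\delta>0$, each eigenvalue changes by a factor in $[1-\delta,1+\delta]$, so they lie in $r$ intervals of ratio $2\kappa$.
For fixed $r$ and $\kappa$, the multiscale step sizes of \cite{kelner} then halve the first-order error in a number of steps polylogarithmic in $\tau$.
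\end{remark}

\section{Related Work}
Local linear convergence of factored gradient descent was established in \cite{tu,bhojanapalli}.
The momentum variant \eqref{eq:apf} was analyzed, up to an additive error, in \cite{ajayi,kim}.
Rates with $\sqrt\kappa$ were obtained for modified schemes in \cite{lilin,zhou}, and acceleration in the condition number of the target was proved for unbalanced rectangular factorization in \cite{xu}.
Scaled gradient descent removes the dependence on $\tau$ by preconditioning with the iterate \cite{tong}.
Ma et al.\ \cite{ma} show that Muon without momentum also removes it in matrix factorization, from a scaled orthonormal start. By Theorem~\ref{thm:chain}, this does not extend to general warm starts.

The closest lower bounds concern single algorithms: $\Omega(\tau)$ for fixed-step gradient descent on the matrix square root \cite{jain}, and for sign descent with non-increasing steps on matrix factorization \cite{ma}.
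In a different model, Du and Su \cite{dusu} treat a class containing momentum and Muon by a Krylov-type argument.
\emph{We know of no earlier lower bound in $\tau$ for all span methods on factored matrix sensing.}

Several of our tools are classical: the Chebyshev lower bound for quadratics \cite{nemirovsky}, Chebyshev step sizes \cite{young}, and the bounding of a polynomial from its values on a grid \cite{ehlich}.
Theorem~\ref{thm:chain} adapts Nesterov's tridiagonal example \cite{nesterov}.
What we add are the witness argument and the sensing instances on which these tools survive the nonlinearity.

\section{Examples}

\subsection{The Hessian does not bound span methods}\label{sec:newton}
Take $\cH=I$, any $X^\star$ with $\sigma_1(X^\star)=1$ and condition number $\tau$, and $U_0=(1+t)U^\star$ with $t>0$.
For a polynomial $\psi(x)$, write $[\psi]=\psi(X^\star)U^\star$. Then
\[
G(U^\star+[\psi])=[\,x(2\psi+3\psi^2+\psi^3)\,].
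\]
If $G$ is replaced by its linear part, the error after $J$ steps is $t[p]$ with $\deg p\le J$ and $p(0)=1$.
For suitable eigenvalues and multiplicities, Lemma~\ref{lem:cheb} then forces $\Omega(\sqrt\tau\log(1/\epsilon))$ steps.

The true problem is much easier. Call $\phi$ \emph{available} if $[\phi]$ is in the span of the gradients computed so far.
The first gradient makes $\phi_0=x$ available.
If $\phi$ is available, then $G(U_0+s[\phi])$ is cubic in $s$, and three more gradients give all of its coefficients. In particular, $x\phi$ and $x\phi^2$ become available.
So the method can run the Newton--Schulz recursion \cite{schulz}
\[
\phi_{j+1}=2\phi_j-x\phi_j^2,\qquad\text{for which}\qquad 1-x\phi_j=(1-x^2)^{2^j}.
\]
After $3j+4$ gradients it can output $U_0-t[x\phi_j]$, whose relative error is at most $(1-\tau^{-2})^{2^j}$.
Thus $O(\log\tau+\log\log(1/\epsilon))$ gradients suffice, for every $t>0$.

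\subsection{A bidiagonal factor}\label{sec:bidiag}
Let $d=2J$ and $q_0=\frac{\sqrt\tau-1}{\sqrt\tau+1}$.
Let $B=I-q_0S\in\R^{d\times d}$, where $S$ has ones on the subdiagonal and zeros elsewhere.
The vector $v=(1,q_0,\dots,q_0^{d-1})^\top$ satisfies $Bv=e_1$.
With rows indexed by $-1,0,\dots,d$ and columns by $0,\dots,d$, put
\begin{equation}\label{eq:chain}
U^\star=\begin{pmatrix}1&0\\0&tv^\top\\0&B\end{pmatrix},\qquad
U_0=\begin{pmatrix}\sqrt{1-s}&0\\0&0\\0&B\end{pmatrix}.
\end{equation}
The error in the factor is spread over all columns, but the residual sits in one corner:
\begin{equation}\label{eq:Y}
Y:=X^\star-U_0U_0^\top=s\,e_{-1}e_{-1}^\top+t(e_0e_1^\top+e_1e_0^\top)+t^2\|v\|^2e_0e_0^\top .
\end{equation}
We show in Appendix~\ref{app:chain} that gradients reach only one new column per iteration.
In contrast, let $\cH=I$ and $s=0$. Since $e_1^\top B(B^\top B)^{-1}=v^\top$, one step of scaled gradient descent gives
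$U_0-G(U_0)(U_0^\top U_0)^{-1}=U^\star$.

\section{Conclusion}
Uniformly in the rank, scalar step sizes and momentum can improve the local iteration count of factored gradient descent from order $\kappa\tau$ to order $\sqrt{\kappa\tau}$, and no further.
Support-respecting preconditioners do not remove the factor $\sqrt\tau$.
Two questions remain open: whether the product $\sqrt{\kappa\tau}$ is necessary at rank polynomial in $J$, and whether parts (a) and (b) of Theorem~\ref{thm:main} can hold on the same instance.

\appendix

\section{Supporting lemmata}
Throughout the appendices,
\[
a=\frac{1-\delta}{\tau},\qquad b=2(1+\delta),\qquad \beta=1-\frac1\kappa,\qquad Q(\lambda)=T_J\Big(\frac{b+a-2\lambda}{b-a}\Big).
\]
Then $b/a=2\kappa\tau$, $Q(0)=1/\Theta_J$, and $|Q|\le1$ on $[a,b]$.
If $0\preceq\cK\preceq\beta I$, then $(1+\delta)(I-\cK)$ has spectrum in $[1-\delta,1+\delta]$.

We write $\bigoplus_cV_c$ for the block-diagonal matrix with (possibly rectangular) blocks $V_c$.
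The operator $\bigoplus_c\cH_c$ acts as $\cH_c$ on the $c$-th diagonal block of a symmetric matrix, and as the identity on all other entries.
Its spectrum lies in $[1-\delta,1+\delta]$ if that of each $\cH_c$ does.
For a direct sum of instances, the gradient at a block-diagonal point is the direct sum of the gradients of the blocks.

The first three lemmata are standard.

\begin{lemma}\label{lem:dist}
We have $\dist(\bigoplus_cV_c,\bigoplus_cV_c^\star)^2=\sum_c\dist(V_c,V_c^\star)^2$.
Also, $\dist(V,V^\star)=\|V-V^\star\|_F$ if and only if $V^{\star\top}V$ is symmetric positive semidefinite.
\end{lemma}
\begin{proof}
Use $\dist(V,V^\star)^2=\|V\|_F^2+\|V^\star\|_F^2-2\|V^{\star\top}V\|_*$.
The nuclear norm is additive over blocks, and it equals the trace exactly on symmetric positive semidefinite matrices.
\end{proof}

\begin{lemma}\label{lem:cheb}
For any $0<a<b$ there are points $\lambda_0,\dots,\lambda_J\in[a,b]$ and positive weights $w_i$ of sum $1$ such that
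$\sum_iw_ip(\lambda_i)^2\ge p(0)^2/Q(0)^2$ for all polynomials $p$ of degree at most $J$.
\end{lemma}
\begin{proof}
Take $\lambda_0<\dots<\lambda_J$ in $[a,b]$ with $Q(\lambda_i)=(-1)^i$, and let $\ell_i$ be their Lagrange basis.
The number $\ell_i(0)=\prod_{j\ne i}\lambda_j/(\lambda_j-\lambda_i)$ has sign $(-1)^i$, so $\sum_i|\ell_i(0)|=Q(0)$.
With $w_i=|\ell_i(0)|/Q(0)$ we get $|p(0)|/Q(0)\le\sum_iw_i|p(\lambda_i)|$. Apply Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:markov}
Let $V(t)$ be a matrix polynomial of degree at most $D$, where $D\ge1$, and let $0<s\le1$.
Suppose $\|V(js/(2D^2))\|_F\le\Gamma$ for $j=0,\dots,2D^2$.
Then $\|V'\|_F$ and $\|V''\|_F$ are at most $8\Gamma D^4/s^2$ on $[0,s]$.
\end{lemma}
\begin{proof}
Markov's inequality \cite{borwein} states that $\max_{[0,s]}|f'|\le(2D^2/s)\max_{[0,s]}|f|$ for real polynomials $f$ of degree at most $D$.
Applying it to $\langle V(t),W\rangle$ for all $\|W\|_F=1$ gives the same inequality for $V$ in Frobenius norm.
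Let $m_0=\max_{[0,s]}\|V\|_F$. Every point of $[0,s]$ is within $s/(4D^2)$ of the grid, so $m_0\le\Gamma+m_0/2$ and $m_0\le2\Gamma$.
Now apply Markov's inequality to $V$ and to $V'$.
\end{proof}

The next lemma builds the small problem that will be copied. Its two cases serve parts (a) and (b) of Theorem~\ref{thm:main}.

\begin{lemma}[The cell]\label{lem:cell}
Let $\delta\in(0,1)$ and $\tau>2$. There are $C_0\ge1$ and $t_0\in(0,1]$, depending only on $\delta$ and $\tau$, with the following property.
For every $J\ge1$, and in each of the cases (a) and (b), there are a matrix $V^\star$, a curve $V_0(t)=V^\star+tE+t^2F$, and self-adjoint operators $\cH_t$, polynomial in $t$ of degree at most $4$, such that:
\begin{enumerate}[label=(\roman*)]
\item $V^\star$ has at most $C_0J$ columns and at most twice as many rows as columns. The eigenvalues of $V^{\star\top}V^\star$ lie in $[1/\tau,1]$. Also $\|E\|_F=1$ and $\|F\|_F\le C_0$.
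\item For $t\in[0,t_0]$, the spectrum of $\cH_t$ lies in $[1-\delta,1+\delta]$.
\item Let $L\Delta=\cH_0(V^\star\Delta^\top+\Delta V^{\star\top})V^\star$. If $\deg p\le J$, then $V^{\star\top}p(L)E$ is symmetric and $\|p(L)E\|_F\ge\Theta_J|p(0)|$.
\item In case (a), $\cH_t(V^\star V^{\star\top})=(1+\delta)V_0(t)V_0(t)^\top$.

In case (b), $\cH_t=\cH_0$, $\cH_0(V^\star V^{\star\top})=I$, and $\langle V^\star,p(L)E\rangle=0$ for all $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each pair $(\lambda,w)=(\lambda_i,w_i)$ of Lemma~\ref{lem:cheb} we build a block with
\[
\|E\|_F^2=w,\qquad LE=\lambda E,\qquad V^{\star\top}E\text{ symmetric},
\]
which satisfies (ii) and (iv). The cell is the direct sum of the $J+1$ blocks.
It then has $\|p(L)E\|_F^2=\sum_iw_ip(\lambda_i)^2$, so (iii) follows from Lemma~\ref{lem:cheb}.
Below, $\sigma\in[1/\tau,1]$ and $u=t\sqrt{w/\sigma}$, so that $0\le u\le t\sqrt\tau$.

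\smallskip\noindent\emph{Case (a), $\lambda\in[b/\tau,b]$.}
Use the $1\times1$ block with $\sigma=\lambda/b$ and
\[
V^\star=\sqrt\sigma,\qquad V_0(t)=\sqrt\sigma(1-u),\qquad \cH_t=(1+\delta)(1-u)^2 .
\]
Here $E=-\sqrt w$, $F=0$ and $L=2(1+\delta)\sigma=\lambda$. Property (iv) is immediate, and (ii) holds for small $u\ge0$.

\smallskip\noindent\emph{Case (a), $\lambda\in[a,b/\tau)$.}
Let $\theta_0=\min\{\beta,1-2/\tau\}>0$.
For $\theta\in[\theta_0,\beta]$ and $\sigma\in[1/\tau,1]$, the product $(1+\delta)(1-\theta)\sigma$ takes every value in $[a,(1+\delta)(1-\theta_0)]\supseteq[a,b/\tau]$.
Choose $\theta$ and $\sigma$ so that it equals $\lambda$, and use the $2\times1$ block
\[
V^\star=\sqrt\sigma\,(1,0)^\top,\qquad V_0(t)=\sqrt\sigma\,(1-2u^2/\theta,\ u)^\top .
\]
Then $E=\sqrt w\,e_2$, $V^{\star\top}E=0$ and $\|F\|_F\le2w\sqrt\tau/\theta_0$.
In the orthonormal coordinates $(X_{11},\sqrt2X_{12},X_{22})$, the matrix $(V^\star V^{\star\top}-V_0V_0^\top)/\sigma$ is $(x,g^\top)$, where
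\[
x=\frac{4u^2}{\theta}-\frac{4u^4}{\theta^2},\qquad g=-\Big(\sqrt2\,u\Big(1-\frac{2u^2}{\theta}\Big),\ u^2\Big)^\top .
\]
In the same coordinates, define
\[
\cH_t=(1+\delta)(I-\cK_t),\qquad \cK_t=\begin{pmatrix}x&g^\top\\ g&\theta(1-u)I_2\end{pmatrix}.
\]
Since $V^\star V^{\star\top}$ has coordinates $(\sigma,0,0)$, property (iv) holds.
Since $\cK_0=\diag(0,\theta,\theta)$, we have $LE=(1+\delta)(1-\theta)\sigma E=\lambda E$.

For (ii) we check $0\preceq\cK_t\preceq\beta I$, which is clear at $u=0$.
For small $u>0$, taking Schur complements reduces it to
\[
x\,\theta(1-u)\ge\|g\|^2\qquad\text{and}\qquad(\beta-x)(\beta-\theta+\theta u)\ge\|g\|^2 .
\]
The right side is $2u^2+O(u^4)$. The first left side is $4u^2+O(u^3)$, and the second is at least $\beta\theta_0u/2$.
These estimates are uniform in $\theta\in[\theta_0,\beta]$. So both inequalities hold for $t\le t_0(\delta,\tau)$.

\smallskip\noindent\emph{Case (b).}
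Since $\tau>2$, every $\lambda\in[a,b]$ equals $h\sigma$ or $2h\sigma$ for some $h\in[1-\delta,1+\delta]$ and $\sigma\in[1/\tau,1]$.
Let $l=\lceil3/\delta^2\rceil$, and let $V^\star$ be $\diag(\sqrt\sigma,\sqrt\sigma,I_l)$ with a zero row appended.
Then $X=V^\star V^{\star\top}=\diag(\sigma,\sigma,I_l,0)$ satisfies $\|I-X\|_F\le\sqrt3\le\delta\|X\|_F$.
Hence, on the space of diagonal matrices, there is a multiple $\cK$ of an orthogonal reflection with $\|\cK\|\le\delta$ and $\cK X=I-X$.
Let $\cH_t$ act as $I+\cK$ on diagonal matrices, and as multiplication by $h$ on matrices with zero diagonal. Then (ii) holds and $\cH_t(X)=I$.

Put $F=0$ and
\[
E=\sqrt w\,e_{l+3}e_1^\top\quad\text{if }\lambda=h\sigma,\qquad
E=\sqrt{w/2}\,(e_1e_2^\top+e_2e_1^\top)\quad\text{if }\lambda=2h\sigma .
\]
In both cases $V^\star E^\top+EV^{\star\top}$ has zero diagonal, so $LE=h(V^\star E^\top+EV^{\star\top})V^\star=\lambda E$.
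In both cases $V^{\star\top}E$ is symmetric with zero trace.

\smallskip
All blocks have size bounded in terms of $\delta$, and $\sum_iw_i=1$. This gives (i).
\end{proof}

Given a finite list of numbers $t_c\in[0,t_0]$, the \emph{replicated instance} is
\begin{equation}\label{eq:rep}
U^\star=\bigoplus_cV^\star,\qquad U_0=\bigoplus_cV_0(t_c),\qquad \cH=\bigoplus_c\cH_{t_c}.
\end{equation}

\begin{lemma}[Reachable points]\label{lem:poly}
Consider \eqref{eq:rep}, with $\cS_0=\{0\}$ in case (a) and $\cS_0=\R U_0$ in case (b).
Every $U\in U_0+\cS_k$ equals $\bigoplus_cV(t_c)$ for a matrix polynomial $V$ such that
\begin{equation}\label{eq:jet}
\deg V\le D_k:=4\cdot3^k-2,\qquad V(t)=p(0)V^\star+t\,p(L)E+O(t^2),
\end{equation}
for some real polynomial $p$ of degree at most $k$. In case (a), $p(0)=1$.
\end{lemma}

\begin{proof}
The polynomials satisfying \eqref{eq:jet} form a linear space $\cP_k$. We have $\cP_k\subseteq\cP_{k+1}$, and $V_0\in\cP_0$ with $p=1$.
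We show by induction that every element of $\cS_k$ is represented by a member of $\cP_k$, which in case (a) vanishes at $t=0$. This is clear for $k=0$.

Let $Z\in U_0+\cS_k$ be represented by $V\in\cP_k$, with polynomial $p$ and $\alpha=p(0)$. Then $G(Z)$ is represented by
\[
\widetilde V(t)=\cH_t\big(V(t)V(t)^\top-V^\star V^{\star\top}\big)V(t),
\]
whose degree is at most $3D_k+4=D_{k+1}$.
In case (a), $\alpha=1$, so $\widetilde V(t)=t\,Lp(L)E+O(t^2)$. This has the required form with $\tilde p(\lambda)=\lambda p(\lambda)$.
In case (b), Lemma~\ref{lem:cell}(iv) gives $\widetilde V=\cH_0(VV^\top)V-V$, and so
\[
\widetilde V(t)=(\alpha^3-\alpha)V^\star+t\,(\alpha^2-1+\alpha^2L)\,p(L)E+O(t^2).
\]
This has the required form with $\tilde p(\lambda)=(\alpha^2-1+\alpha^2\lambda)p(\lambda)$, because $\tilde p(0)=\alpha^3-\alpha$.
\end{proof}

\section{Detailed proof of Theorem \ref{thm:main}}

\noindent\textbf{Parts (a) and (b): the instance.}
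Take the cell of Lemma~\ref{lem:cell} for the case at hand. Let $\gamma=\varepsilon/4$ and $D=D_J$, and put
\[
s=\min\Big\{t_0,\ \frac{\gamma}{C_0},\ \frac{\gamma\rho}{2\sqrt{\tau(2D^2+1)}}\Big\},\qquad
\nu=\frac{s\sqrt{2D^2+1}}{\gamma},\qquad
M=\frac{8(\|V^\star\|_F+1)D^4}{s^2}.
\]
Thus $\nu\le\rho/(2\sqrt\tau)<1$. Let $N$ be the least positive integer for which $\zeta=\nu/\sqrt N$ satisfies
\begin{equation}\label{eq:zeta}
M\zeta\le\frac{\gamma\,\Theta_J}{2\sqrt\tau}.
\end{equation}
In particular $\zeta\le1/M\le s$.
Form the instance \eqref{eq:rep} from $N$ cells with $t_c=\zeta$ and from $2D^2+1$ witness cells with $t_c=js/(2D^2)$, $j=0,\dots,2D^2$.

By Lemma~\ref{lem:cell}, this instance has the $\delta$-RIP, $n\le2r$, and $1/\tau\le\sigma_r(X^\star)\le\sigma_1(X^\star)\le1$.
In case (a), $\cA^\dagger(y)=\cH(X^\star)=(1+\delta)U_0U_0^\top$, so $U_0$ is spectral.
The numbers $D$, $1/s$, $M$ and $1/\Theta_J\le q^{-J}$ grow at most exponentially in $J$. Hence so do $N$ and $r\le C_0J(N+2D^2+1)$.

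For $0\le t\le s$ we have $\|V_0(t)-V^\star\|_F\le(1+\gamma)t$. Therefore
\begin{equation}\label{eq:init}
\dist(U_0,U^\star)\le(1+\gamma)\sqrt{N\zeta^2+(2D^2+1)s^2}\le(1+\gamma)^2\nu\le\frac{\rho}{\sqrt\tau}\le\rho\,\sigma_r(X^\star)^{1/2}.
\end{equation}

\medskip\noindent\textbf{Parts (a) and (b): the lower bound.}
We claim that
\begin{equation}\label{eq:claim}
\dist(U,U^\star)\ge(1-2\gamma)\,\Theta_J\,\nu\qquad\text{for every }U\in U_0+\cS_J .
\end{equation}
Taking $U=U_0$ shows that $\dist(U_0,U^\star)>0$, so the instance lies in $\cI(\delta,\tau,\rho)$.
Together with \eqref{eq:init}, the claim gives \eqref{eq:lower}, because $(1-2\gamma)/(1+\gamma)^2\ge1-4\gamma$.

To prove the claim we may assume $\dist(U,U^\star)\le1$. Write $U=\bigoplus_cV(t_c)$ as in Lemma~\ref{lem:poly}.
By Lemma~\ref{lem:dist}, each witness cell has $\dist(V(t_c),V^\star)\le1$, and hence $\|V(t_c)\|_F\le\|V^\star\|_F+1$.
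By Lemma~\ref{lem:markov}, $\|V'\|_F\le M$ and $\|V''\|_F\le M$ on $[0,s]$.
Put
\[
\alpha=p(0),\qquad P=p(L)E=V'(0),\qquad W=\alpha V^\star+\zeta P .
\]
Then $\|P\|_F\le M$, and Taylor's formula with \eqref{eq:zeta} gives
\begin{equation}\label{eq:taylor}
\|V(\zeta)-W\|_F\le M\zeta^2\le\gamma\,\Theta_J\,\zeta .
\end{equation}
Changing the signs of $V$ and $p$ does not change the distances to $V^\star$, so assume $\alpha\ge0$.

If $\alpha<1-\gamma$, then $\|V^\star\|_F\ge\tau^{-1/2}$ and \eqref{eq:zeta} give
\[
\dist(W,V^\star)\ge\|V^\star\|_F-\|W\|_F\ge\frac{\gamma}{\sqrt\tau}-M\zeta\ge M\zeta\ge\zeta .
\]
Now let $\alpha\ge1-\gamma$. The matrix $V^{\star\top}W$ is symmetric by Lemma~\ref{lem:cell}(iii).
It is positive definite, since for every unit vector $z$,
\[
z^\top V^{\star\top}Wz\ge\|V^\star z\|\,\big(\alpha\tau^{-1/2}-M\zeta\big)>0 .
\]
By Lemma~\ref{lem:dist},
\[
\dist(W,V^\star)=\|(\alpha-1)V^\star+\zeta P\|_F\overset{(i)}{\ge}\zeta\|P\|_F\overset{(ii)}{\ge}(1-\gamma)\,\Theta_J\,\zeta .
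\]
Here $(i)$ holds because $\alpha=1$ in case (a) and $\langle V^\star,P\rangle=0$ in case (b), and $(ii)$ is Lemma~\ref{lem:cell}(iii).

For either range of $\alpha$, \eqref{eq:taylor} now gives $\dist(V(\zeta),V^\star)\ge(1-2\gamma)\Theta_J\zeta$.
There are $N$ cells with $t_c=\zeta$, and $\sqrt N\zeta=\nu$. So Lemma~\ref{lem:dist} yields \eqref{eq:claim}.

\medskip\noindent\textbf{Part (c).}
Let $\omega_0,\dots,\omega_{J-1}\in[a,b]$ be the roots of $Q$. Run \eqref{eq:apf} with $\mu_k=0$ and $\eta_k=1/(\omega_k\|U_0\|_2^2)$.
The method is invariant under scaling, so assume $\sigma_1(X^\star)=1$.
Rotate $U^\star$ so that $\Delta_0=U_0-U^\star$ has norm $\dist(U_0,U^\star)$. By Lemma~\ref{lem:dist}, $\Delta_0$ lies in
\[
\mathcal T=\{\Delta:\ U^{\star\top}\Delta\text{ is symmetric}\}.
\]
Let $L\Delta=\cH(U^\star\Delta^\top+\Delta U^{\star\top})U^\star$.
This operator is self-adjoint, with $\langle L\Delta,\Delta\rangle=\frac12\|\cA(U^\star\Delta^\top+\Delta U^{\star\top})\|_2^2$.
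It vanishes on $\mathcal T^\perp=\{U^\star\Omega:\Omega^\top=-\Omega\}$, so it preserves $\mathcal T$. For $\Delta\in\mathcal T$,
\[
\tfrac12\|U^\star\Delta^\top+\Delta U^{\star\top}\|_F^2=\|\Delta U^{\star\top}\|_F^2+\|U^{\star\top}\Delta\|_F^2\in\big[\tau^{-1}\|\Delta\|_F^2,\ 2\|\Delta\|_F^2\big].
\]
By the RIP, the spectrum of $L$ on $\mathcal T$ lies in $[a,b]$.

Let $Y$ be symmetric of rank at most $2r$, and let $W,W'\in\R^{n\times r}$.
Then $\langle\cH(Y)W,W'\rangle=\frac12\langle\cA(Y),\cA(W'W^\top+WW'^\top)\rangle$, so the RIP gives $\|\cH(Y)W\|_F\le2\|Y\|_F\|W\|_2$.
Hence, for $\|\Delta\|_F\le1$,
\[
\|G(U^\star+\Delta)-L\Delta\|_F=\|\cH(U^\star\Delta^\top+\Delta U^{\star\top})\Delta+\cH(\Delta\Delta^\top)(U^\star+\Delta)\|_F\le8\|\Delta\|_F^2 .
\]
Also $\eta_k=1/\omega_k+O(\|\Delta_0\|_F)$. For small $\|\Delta_0\|_F$, induction on the iteration count gives
\[
U_J-U^\star=\prod_{k<J}(I-L/\omega_k)\,\Delta_0+O(\|\Delta_0\|_F^2)=\Theta_J\,Q(L)\Delta_0+O(\|\Delta_0\|_F^2),
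\]
with constants depending only on $\delta$, $\tau$ and $J$.
Finally, $\|Q(L)\Delta_0\|_F\le\|\Delta_0\|_F\le\rho_0$. Taking $\rho_0$ small enough proves (c). \qed

\section{Detailed proof of Theorem \ref{thm:chain}}\label{app:chain}
Use the factors \eqref{eq:chain} and the residual $Y$ of \eqref{eq:Y}. All asymptotic notation refers to $t\downarrow0$, with $\delta$, $\tau$ and $J$ fixed.

\medskip\noindent\textbf{The instance.}
If $\delta=0$, take $s=0$ and $\cH=I$. If $\delta>0$, take $s=t^{3/2}$ and
\[
\cH=(1+\delta)(I-\cK),\qquad \cK(X)=\frac{\langle Y,X\rangle}{\langle Y,X^\star\rangle}\,Y .
\]
Here $\langle Y,X^\star\rangle=s+2t^2+t^4\|v\|^4\ge t^{3/2}$ and $\|Y\|_F^2=O(t^2)$.
So $\cK\succeq0$ has norm $O(t^{1/2})$, which is at most $\beta$ for small $t$, and the $\delta$-RIP holds.
Moreover $\cH(X^\star)=(1+\delta)(X^\star-Y)=(1+\delta)U_0U_0^\top$, so $U_0$ is spectral.

The singular values of $B$ lie in $[1-q_0,1+q_0)$. The upper bound is strict because equality would force $Sz=-z$ for some $z\ne0$, whereas $S$ is nilpotent.
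Hence, for small $t$, the spectrum of $U^{\star\top}U^\star=1\oplus(B^\top B+t^2vv^\top)$ lies in $[(1-q_0)^2,(1+q_0)^2]$. This gives $\tau(X^\star)\le\tau$. Finally,
\begin{equation}\label{eq:init2}
\dist(U_0,U^\star)\le\|U_0-U^\star\|_F=(1+o(1))\,t\|v\|,
\end{equation}
which is at most $\rho\,\sigma_r(X^\star)^{1/2}$ for small $t$.

\medskip\noindent\textbf{One column per iteration.}
Let $\mathcal B_k$ be the box of matrices supported on rows and columns of index at most $k$.
Take $\Delta\in\mathcal B_k$ and $Z=U_0+\Delta$.
Column $j$ of $U_0$ is supported on rows of index at most $j+1$. Therefore
\[
ZZ^\top-X^\star=U_0\Delta^\top+\Delta U_0^\top+\Delta\Delta^\top-Y
\]
is supported on rows and columns of index at most $k+1$.
So is its image under $\cH$, which is a linear combination of this matrix and $Y$.
The rows of $Z$ of index at most $k+1$ are supported on columns of index at most $k+1$. Thus $G(Z)\in\mathcal B_{k+1}$.
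By induction, $\cW_k\subseteq\mathcal B_k$. In particular, $U_k$ and $U_0$ agree in all columns $j>k$.

\medskip\noindent\textbf{The untouched columns carry error.}
Let $z=(0,\ 1,\ -t\,v^\top B^{-1})^\top$. Then
\[
z^\top U^\star=0,\qquad z^\top U_0=(0,\,-tv^\top),\qquad \|z\|=1+o(1).
\]
For every orthogonal $R$ and every $k\le J$,
\[
\|z\|^2\,\|U_k-U^\star R\|_F^2\ \ge\ \|z^\top U_k\|^2\ \ge\ t^2\sum_{j>k}v_j^2\ =\ t^2q_0^{2k}\sum_{j\le d-k}v_j^2\ \ge\ \tfrac12\,t^2q_0^{2k}\|v\|^2 .
\]
The last step holds because $v$ is decreasing and $d-k\ge d/2$. The case $k=0$ shows that $\dist(U_0,U^\star)>0$.
Comparing with \eqref{eq:init2},
\[
\dist(U_k,U^\star)\ge\big(2^{-1/2}-o(1)\big)\,q_0^k\,\dist(U_0,U^\star),
\]
where the $o(1)$ term depends neither on $k$ nor on the method. A small enough $t$ gives the theorem. \qed

\end{document}
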